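\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\Sph}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cin}{\chi_{\mathrm{in}}}
\newcommand{\cout}{\chi_{\mathrm{out}}}

\newtheorem{thm}{THEOREM}[section]
\newtheorem{remark}[thm]{REMARK}
\newtheorem{lem}[thm]{LEMMA}
\newtheorem{defn}[thm]{DEFINITION}
\newtheorem{prop}[thm]{PROPOSITION}
\newtheorem{cor}[thm]{COROLLARY}


\begin{document}
\title[Stabilization of wave maps and the Osgood threshold]{Global stabilization of wave maps from a circle to $\Sph^k$, $k\geq 2$, by continuous feedback: the Osgood threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Coron, Krieger and Xiang proved that no Lipschitz time-varying feedback law uniformly stabilizes the wave maps from $\Sph^1$ to $\Sph^k$ of energy at most $2\pi$, and asked whether the Lipschitz condition can be dropped. For $k\geq2$ we show that it cannot, and we determine how far it can be weakened. Let $\mu$ be a concave modulus of continuity. If $\int_0^1 dr/\mu(r)<\infty$, we construct a continuous time-periodic feedback law, supported in any given nonempty open set and having modulus $\mu$ on sets of bounded energy, under which every finite energy state generates a unique global forward solution. The energy decays exponentially, uniformly on sets of bounded energy. These solutions do not depend continuously on their initial states. If the integral diverges, the obstruction at energy $2\pi$ persists, even after a compact continuous feedback law is added.
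\end{abstract}
\maketitle

\section{Introduction}

The control theory of wave maps on a circle was initiated in \cite{KX} and developed in \cite{CKX,CKX2}. For spheres of dimension at least two, these works reveal a gap between open-loop and closed-loop control. A localized force can join any two states, whereas uniform stabilization by Lipschitz feedback stops at the energy $2\pi$ of an equator, for a topological reason. In this paper we find the regularity of the feedback law at which this gap closes:
\begin{itemize}
\item The obstruction at energy $2\pi$ extends to every feedback law satisfying Osgood's condition, and to compact continuous perturbations of such laws.
\item For every concave modulus of continuity that violates Osgood's condition, there is no energy threshold at all. One localized time-periodic feedback law with that modulus stabilizes all finite energy states, and the closed-loop solutions are unique.
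\end{itemize}

Throughout the paper $k\geq2$, $\Sph^1=\R/2\pi\Z$, and $\omega\subset\Sph^1$ is a nonempty open set. With $\Box=-\partial_t^2+\partial_x^2$, the controlled wave maps equation for $\phi(t,x)\in\Sph^k\subset\R^{k+1}$ is
\begin{equation}\label{eq:wm}
\Box\phi=\left(|\phi_t|^2-|\phi_x|^2\right)\phi+f^{\phi^\perp},\qquad f^{\phi^\perp}:=f-(f\cdot\phi)\phi .
\end{equation}
The state $\phi[t]=(\phi,\phi_t)(t,\cdot)$ belongs to
\[
\HH:=\{u=(u_0,u_1)\in H^1\times L^2(\Sph^1;\R^{k+1}):\ |u_0|=1,\ u_0\cdot u_1=0\},
\]
and $\|\cdot\|$ denotes the norm of $H^1\times L^2$. Solutions are understood in the sense of distributions, with $t\mapsto\phi[t]\in\HH$ continuous. We set
\[
E(u):=\int_{\Sph^1}\left(|u_0'|^2+|u_1|^2\right)dx,\qquad \bH(M):=\{u\in\HH:\ E(u)\leq M\},
\]
and we write $E(t)$ for $E(\phi[t])$.

A \emph{feedback law} is a map $F:\R\times\HH\to L^2(\Sph^1;\R^{k+1})$. Its \emph{closed-loop system} is \eqref{eq:wm} with
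\begin{equation}\label{eq:cl}
f(t,\cdot)=F(t,\phi[t]).
\end{equation}
The following conditions are those of \cite[Section 2]{CKX}.
\begin{itemize}
\item[$(\PP1)$] $F$ is bounded on $\R\times\bH(M)$ for every $M$.
\item[$(\PP2)$] $F(\cdot,u)\in L^2_{\rm loc}(\R;L^2)$ for every $u\in\HH$.
\item[$(\PP3)$] $F(t,\cdot)$ is continuous on $\HH$ for almost every $t$.
\item[$(\PP4)$] $F(t,\cdot)$ is Lipschitz on every $\bH(M)$, uniformly in $t$.
\end{itemize}
Without $(\PP4)$, existence and uniqueness of solutions are not automatic, so we spell out the notion of stability.

\begin{defn}\label{def:uas}
The system \eqref{eq:wm}--\eqref{eq:cl} is uniformly asymptotically stable in $\bH(M)$ if the following holds. Each state in $\bH(M)$ is the initial value at time $0$ of a solution. All maximal solutions with such initial values are defined on $[0,\infty)$ and satisfy
\begin{equation}\label{eq:KL}
E(t)\leq h(E(0),t),\qquad t\geq0,
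\end{equation}
with one function $h$ of class $\mathcal{KL}$. This means that $h$ is continuous, $h(\cdot,t)$ is strictly increasing with $h(0,t)=0$, and $h(s,\cdot)$ decreases to $0$.
\end{defn}

Fix a smooth function $a\geq0$, $a\not\equiv0$, supported in $\omega$. The \emph{damped equation} is \eqref{eq:wm} with $f=a\phi_t$. The known results on the threshold are as follows.

\begin{prop}[{\cite[Theorem 1.3]{KX}, \cite[Theorem 1.6]{CKX}}]\label{prop:known}\
\begin{itemize}
\item[(i)] For every $M<2\pi$ there are $C,c>0$ such that the solutions of the damped equation with $E(0)\leq M$ satisfy $E(t)\leq Ce^{-ct}E(0)$ for $t\geq0$.
\item[(ii)] No feedback law satisfying $(\PP1)$--$(\PP4)$, whatever its support, makes the system uniformly asymptotically stable in $\bH(2\pi)$.
\end{itemize}
\end{prop}

Coron, Krieger and Xiang raised the following question in \cite[Remark 1.8]{CKX}.

\medskip
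\noindent{\bf (Q)} Does Proposition \ref{prop:known} (ii) hold under $(\PP1)$--$(\PP3)$ alone?
\medskip

To our knowledge this question has remained open. The sequel \cite{CKX2} treats controllability and damping for general targets, and the analogous obstruction for the harmonic map heat flow \cite[Theorem 1.10]{CX} again assumes $(\PP4)$. The finite dimensional theory suggests a positive answer. There, Kurzweil's theorem \cite{Kurzweil} gives smooth Lyapunov functions for merely continuous vector fields, and topological obstructions such as that of \cite{Coron90} apply to all continuous feedback laws. Moreover, in finite dimension uniqueness implies continuous dependence on the initial state, which is all that a degree argument needs.

By a \emph{modulus} we mean a continuous, concave, nondecreasing function $\mu:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. We consider the following condition.
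\begin{itemize}
\item[$(\PP_\mu)$] For every $M$ there is $C$ such that $\|F(t,u)-F(t,v)\|_{L^2}\leq C\mu(\|u-v\|)$ for all $t\in\R$ and $u,v\in\bH(M)$.
\end{itemize}
By concavity, $(\PP4)$ implies $(\PP_\mu)$ for every $\mu$. Recall Osgood's condition \cite{Osgood}:
\begin{equation}\label{eq:osgood}
\int_0^1\frac{dr}{\mu(r)}=\infty .
\end{equation}

Our first result extends the obstruction. It makes no assumption on the support of $F$.

\begin{thm}[Obstruction under Osgood's condition]\label{thm:obs}
Let $k\geq2$ and $F=F_1+F_2$, where $F_1$ and $F_2$ satisfy $(\PP1)$--$(\PP3)$. Assume that
\begin{itemize}
\item[(a)] $F_1$ satisfies $(\PP_\mu)$ for a modulus $\mu$ obeying \eqref{eq:osgood};
\item[(b)] $F_2([0,T]\times\bH(M))$ is relatively compact in $L^2$ for all $T,M>0$.
\end{itemize}
Then, for all $T>0$ and $M>2\pi$, there is a closed-loop solution with $E(0)\leq2\pi$ that either reaches the energy $M$ by time $T$, or is defined on $[0,T]$ and satisfies $E(T)\geq2\pi$. In particular, the system is not uniformly asymptotically stable in $\bH(2\pi)$.
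\end{thm}

Our main result is that the answer to (Q) is nevertheless negative. The obstruction disappears, at all energies at once, as soon as \eqref{eq:osgood} fails.

\begin{thm}[Global stabilization by continuous feedback]\label{thm:main}
Let $k\geq2$, let $\omega\subset\Sph^1$ be nonempty and open, and let $\mu$ be a modulus with $\int_0^1dr/\mu(r)<\infty$. There exist $T>0$ and a continuous feedback law $F:\R\times\HH\to L^2$, $T$-periodic in time, supported in $\omega$, and satisfying $(\PP1)$--$(\PP3)$ and $(\PP_\mu)$, with the following properties.
\begin{itemize}
\item[(i)] For all $s\in\R$ and $u\in\HH$, the closed-loop system has exactly one maximal forward solution with $\phi[s]=u$. It is defined on $[s,\infty)$.
\item[(ii)] For every $M>0$ there is $C_M$ such that, for all $s\in\R$ and $u\in\bH(M)$,
\[
E(t)\leq C_M\,2^{-(t-s)/T}E(s),\qquad t\geq s.
\]
\end{itemize}
\end{thm}

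\begin{cor}\label{cor}
Let $k\geq2$ and let $\mu$ be a modulus. The following are equivalent:
\begin{itemize}
\item[(i)] $\int_0^1dr/\mu(r)<\infty$;
\item[(ii)] some feedback law satisfying $(\PP1)$--$(\PP3)$ and $(\PP_\mu)$ makes the system uniformly asymptotically stable in $\bH(2\pi)$;
\item[(iii)] one such law, supported in $\omega$, does so in $\bH(M)$ for every $M$.
\end{itemize}
\end{cor}

\begin{remark}
A modulus equal to $r\log(1/r)$ near $0$ does not allow uniform stabilization at the energy $2\pi$. The modulus $r\log^{1+\varepsilon}(1/r)$, $\varepsilon>0$, allows global stabilization, by a law that is H\"older continuous of every exponent less than $1$ on each $\bH(M)$.

Theorem \ref{thm:obs} with $F_1=0$ shows that the answer to (Q) becomes positive if $F$ is required to be bounded in $H^s$ on each $\R\times\bH(M)$ for some $s>0$, or to take values in a finite dimensional space. Thus the space $L^2$ in Theorem \ref{thm:main} is sharp as well.
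\end{remark}

The feedback law of Theorem \ref{thm:main} makes a discontinuous decision by continuous means. The solutions, although unique, do not depend continuously on their initial states, and the stabilization is not robust to measurement errors; see Section \ref{sec:robust}. For ordinary differential equations in infinite dimension, it is known that Peano's theorem fails \cite{Godunov} and that uniqueness does not imply continuous dependence \cite{DBP,GS}. Hypotheses of the type (a)--(b) are also familiar in that theory, see for instance \cite{Mitschele}. Here the discontinuity has to be produced by a localized force in a given nonlinear equation, and it has to steer every trajectory, not only a chosen one.

From \cite{CKX} we take the degree argument and the open-loop strategy, which alternates damping with a small push near harmonic maps. We also use the classical fact that $|\phi_t-\phi_x|$ is transported along characteristics \cite{Pohlmeyer,KT}. The new ingredient is to use this quantity, in a thin characteristic strip, as a memory with infinitely many cells, which the feedback law can erase, write and amplify.

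The plan of the paper is as follows. Section \ref{sec:pre} collects estimates for the forced equation. Theorem \ref{thm:obs} is proved in Section \ref{sec:obs}, and Theorem \ref{thm:main} in Section \ref{sec:main}. Corollary \ref{cor} is immediate from the two theorems.

\section{Some preliminary results}\label{sec:pre}

The harmonic maps from $\Sph^1$ to $\Sph^k$ are the constants and the loops $\gamma(x)=p\cos Nx+q\sin Nx$, where $N\geq1$ is an integer and $p,q$ are orthonormal. For fixed $N$ these loops form a compact set $\mathcal G_N\subset H^1$, and their energy is
\[
E_N:=2\pi N^2 .
\]
Besides Proposition \ref{prop:known} (i), we use the following results.

\begin{prop}[{\cite[Lemma 2.2, Propositions 2.7 and 4.4]{CKX}}]\label{prop:cited}\
\begin{itemize}
\item[(i)] For $f\in L^2_{\rm loc}(\R;L^2)$ and any initial state in $\HH$, equation \eqref{eq:wm} has a unique solution, defined for all $t\in\R$.
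\item[(ii)] Under $(\PP1)$--$(\PP4)$, the closed-loop system has a unique maximal forward solution from every initial time and state. It is global unless its energy blows up in finite time.
\item[(iii)] For all $M\geq1$ and $\varepsilon>0$ there is $\kappa>0$ with the following property. If a solution of the damped equation satisfies $1\leq E(0)\leq M$ and $E(0)-E(32\pi)<\kappa$, then $\|\phi[\bar t]-(\gamma,0)\|\leq\varepsilon$ for some $\bar t\in[0,32\pi]$ and some harmonic map $\gamma$.
\end{itemize}
\end{prop}

All forces below belong to $L^2_{\rm loc}(\R;L^2)$. In terms of $\xi:=\phi_t+\phi_x$ and $\eta:=\phi_t-\phi_x$, we have $2E=\|\xi\|_{L^2}^2+\|\eta\|_{L^2}^2$, and \eqref{eq:wm} reads
\begin{equation}\label{eq:null}
(\partial_t-\partial_x)\xi=(\partial_t+\partial_x)\eta=-(\xi\cdot\eta)\phi-f^{\phi^\perp}.
\end{equation}
The right side is locally integrable. Hence $\xi$ and $\eta$ are absolutely continuous along almost all of their respective characteristics. As they are orthogonal to $\phi$,
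\begin{equation}\label{eq:mod}
(\partial_t-\partial_x)|\xi|^2=-2f\cdot\xi,\qquad(\partial_t+\partial_x)|\eta|^2=-2f\cdot\eta .
\end{equation}
In particular, for every measurable set $I\subset\Sph^1$,
\begin{equation}\label{eq:strip}
\frac{d}{dt}\int_{I+t}|\eta|^2dx=-2\int_{I+t}f\cdot\eta\,dx,
\end{equation}
and
\begin{equation}\label{eq:energy}
E'(t)=-\int_{\Sph^1}f\cdot(\xi+\eta)\,dx=-2\int_{\Sph^1}f\cdot\phi_t\,dx .
\end{equation}
Thus $\sqrt E$ varies by at most $\|f\|_{L^1_tL^2_x}$.

For a function $w$ on $[0,t]\times\Sph^1$, put
\[
w^\pm(y):=\operatorname*{ess\,sup}_{0\leq s\leq t}|(w_t\pm w_x)(s,y\mp s)|,\qquad
\|w\|_{X_t}:=\|w\|_{L^\infty}+\|w^+\|_{L^2}+\|w^-\|_{L^2}.
\]
Integration along characteristics gives, for $t\leq T$,
\begin{equation}\label{eq:lin}
\sup_{s\leq t}\|w[s]\|\leq C\|w\|_{X_t}\leq C_T\left(\|w[0]\|+\|\Box w\|_{L^1(0,t;L^2)}\right).
\end{equation}
For solutions of \eqref{eq:wm}, the identities \eqref{eq:mod} give
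\begin{equation}\label{eq:env}
\|\phi^\pm\|_{L^2}\leq\sqrt{2E(0)}+\|f\|_{L^1(0,t;L^2)}.
\end{equation}
Finally, for $U,V\in L^2(\Sph^1)$ and $0\leq s'-s\leq1$, a change of variables yields
\begin{equation}\label{eq:bil}
\|U(x+t)V(x-t)\|_{L^2((s,s')\times\Sph^1)}\leq\|U\|_{L^2}\|V\|_{L^2}.
\end{equation}

The next lemma is a variant of \cite[Lemma 2.4]{CKX}. We need the $L^1$ norm in time in order to reach the exact condition \eqref{eq:osgood}.

\begin{lem}\label{lem:stab}
Let $\phi,\varphi$ solve \eqref{eq:wm} on $[0,T]$ with forces $f,g$. Assume that their initial energies and the $L^1_tL^2_x$ norms of $f,g$ are at most $R$. Let $z$ solve
\[
\Box z=f^{\phi^\perp}-g^{\varphi^\perp},\qquad z[0]=\phi[0]-\varphi[0].
\]
Then, with $C=C(T,R)$, we have for all $t,\bar t\in[0,T]$
\begin{gather}
\|\phi-\varphi\|_{X_t}\leq C\|z\|_{X_t},\label{eq:stab1}\\
\|\phi[t]-\varphi[t]\|\leq C\left(\|\phi[\bar t]-\varphi[\bar t]\|+\|f-g\|_{L^1(0,T;L^2)}\right).\label{eq:stab2}
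\end{gather}
\end{lem}

\begin{proof}
Let $D(t)=\|\phi-\varphi\|_{X_t}$, which is finite by \eqref{eq:env}, and let $Q(\phi)=(\xi\cdot\eta)\phi$. By \eqref{eq:env} and \eqref{eq:bil},
\[
\|Q(\phi)-Q(\varphi)\|_{L^1(s,s';L^2)}\leq C(s'-s)^{1/2}D(s'),\qquad 0\leq s'-s\leq1 .
\]
Apply \eqref{eq:lin} to $\phi-\varphi-z$. With $n\geq T$ and $s_i=it/n$, this gives
\[
D(s_i)\leq\|z\|_{X_t}+C(T/n)^{1/2}\sum_{l=1}^iD(s_l),\qquad 1\leq i\leq n.
\]
Fix $n$ so that $C(T/n)^{1/2}\leq1/2$. By induction $D(s_i)\leq2^i\|z\|_{X_t}$, which proves \eqref{eq:stab1}. Next, at each time $s$,
\begin{equation}\label{eq:proj}
\|f^{\phi^\perp}-g^{\varphi^\perp}\|_{L^2}\leq\|f-g\|_{L^2}+2\|g\|_{L^2}D(s).
\end{equation}
So \eqref{eq:lin}, \eqref{eq:stab1} and Gronwall's lemma give \eqref{eq:stab2} for $\bar t=0$. The general case follows by translating and reversing time.
\end{proof}

\begin{lem}\label{lem:damp}
Let $T>0$, $M\geq2$ and $\nu>0$. There is $\kappa>0$ with the following property. Let $s\in[0,T]$, and let $b:[s,T]\to[0,1]$ be continuous and equal to $1$ on an interval of length $32\pi$. Suppose that $\phi$ solves \eqref{eq:wm} on $[s,T]$ with $f=b(t)a\phi_t$, and that
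\[
2\leq E(s)\leq M,\qquad E(s)-E(T)<\kappa .
\]
Then there is a harmonic map $\gamma$ such that
\[
\|\phi[t]-(\gamma,0)\|+|E(t)-E(\gamma,0)|<\nu\qquad\text{for all }t\in[s,T].
\]
\end{lem}

\begin{proof}
Let $\varepsilon\in(0,1)$. The energy is nonincreasing. If $\kappa\leq1$ is small enough, Proposition \ref{prop:cited} (iii) applies on the interval where $b=1$ and provides $\bar t$ and $\gamma$. By \eqref{eq:energy}, $\|f\|_{L^2_{t,x}}^2\leq\kappa\|a\|_{L^\infty}$. Comparing $\phi$ with the stationary solution $\gamma$ by \eqref{eq:stab2}, we get $\|\phi[t]-(\gamma,0)\|\leq C(\varepsilon+\sqrt\kappa)$ on $[s,T]$. It remains to choose $\varepsilon$ small, and then $\kappa$ small.
\end{proof}

The following push across a critical energy is due to \cite[Section 4.3]{CKX}, where the details are given for $N=1$ and $k=2$. We include a proof of the form that we use.

\begin{lem}\label{lem:push}
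For each $N\geq1$ there are $g\in C_c^\infty((0,2\pi)\times\omega;\R)$ and $\alpha\in(0,1/16]$ with the following property. Let $\gamma\in\mathcal G_N$, and let $e$ be a unit vector orthogonal to the plane of $\gamma$. Then the solution of \eqref{eq:wm} with $\phi[0]=(\gamma,0)$ and $f=ge$ satisfies
\[
|E(t)-E_N|\leq1/4\quad\text{on }[0,2\pi],\qquad E(2\pi)=E_N-4\alpha .
\]
\end{lem}

\begin{proof}
All pairs $(\gamma,e)$ are congruent under $O(k+1)$, so we may fix one. Consider
\[
\Box v+N^2v=g_1,\qquad v[0]=0 .
\]
It is classical that the states $v[2\pi]$ obtained with $g_1\in C_c^\infty((0,2\pi)\times\omega)$ are dense in $H^1\times L^2$. Indeed, by duality this amounts to the fact that a solution of the homogeneous equation vanishing on $(0,2\pi)\times\omega$ is zero, which one sees by solving in the $x$ direction. Choose $g_1$ with $v[2\pi]$ close to $(1,0)$. Then
\[
q(t):=\int_{\Sph^1}\left(v_t^2+v_x^2-N^2v^2\right)dx=-2\int_0^t\!\!\int_{\Sph^1}g_1v_t
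\]
satisfies $q(2\pi)<0$.

Put $\theta=\varepsilon v$ and $\varphi=\gamma\cos\theta+e\sin\theta$. This smooth map solves \eqref{eq:wm} with the tangent force
\[
(\Box\theta+N^2\sin\theta\cos\theta)(e\cos\theta-\gamma\sin\theta)-2\theta_x\gamma_x\sin\theta=\varepsilon g_1e+O(\varepsilon^2).
\]
By \eqref{eq:stab2}, the solution $\phi$ with force $\varepsilon g_1e$ satisfies $\phi_t=\varepsilon v_te+O(\varepsilon^2)$ in $L^\infty_tL^2_x$. Hence \eqref{eq:energy} gives $E(t)=E_N+\varepsilon^2q(t)+O(\varepsilon^3)$. Take $g=\varepsilon g_1$ with $\varepsilon>0$ small.
\end{proof}

We end with two facts about moduli. For a modulus $m$ and $\epsilon>0$, set
\begin{equation}\label{eq:trunc}
m^\epsilon(s):=\min\{m(s),\,s\,m(\epsilon)/\epsilon\}.
\end{equation}
This is a Lipschitz modulus. It is at most $m$, and it equals $m$ on $[\epsilon,\infty)$.

\begin{lem}\label{lem:radial}
Let $P$ be an orthogonal projection in a Hilbert space $Y$, and let $m$ be a modulus. Let $d:Y\to[0,\infty)$ be $2$-Lipschitz, with $d(y)\leq|Py|$. Define $G(y)=m(d(y))Py/|Py|$ if $d(y)>0$, and $G(y)=0$ otherwise. Then
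\[
|G(y)-G(y')|\leq4m(|y-y'|).
\]
\end{lem}

\begin{proof}
Let $\lambda=|y-y'|$. Since $m$ is subadditive, $|m(d(y))-m(d(y'))|\leq2m(\lambda)$. This settles the case where $d(y)$ or $d(y')$ is zero. Otherwise the unit vectors $Py/|Py|$ and $Py'/|Py'|$ differ by at most $2\min\{1,\lambda/d(y)\}$. By monotonicity and concavity, $m(d)\min\{1,\lambda/d\}\leq m(\lambda)$ for all $d>0$, and the estimate follows.
\end{proof}

\section{The $2\pi$-energy threshold under Osgood's condition}\label{sec:obs}

\subsection{The topological ingredient}
For $p=(p_0,p')\in\Sph^{k-1}\subset\R\times\R^{k-1}$, define
\[
A(p,x):=(|p_0|\cos x,\ p_0\sin x,\ p')\in\Sph^k,\qquad u_p:=(A(p,\cdot),0).
\]
The map $p\mapsto u_p\in\HH$ is continuous, and $E(u_p)=2\pi p_0^2\leq2\pi$. For $k=2$ this is the family used in \cite[Section 3.2]{CKX}, and the next lemma is the argument given there.

\begin{lem}\label{lem:degree}
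Let $\Phi:[0,T]\times\Sph^{k-1}\times\Sph^1\to\Sph^k$ be continuous, with $\Phi(0,\cdot,\cdot)=A$ and $\Phi(T,p,\cdot)\in H^1$ for all $p$. Then $\int_{\Sph^1}|\partial_x\Phi(T,p,x)|^2dx\geq2\pi$ for some $p$.
\end{lem}

\begin{proof}
The point $(1,0,\dots,0)$ has two preimages under $A$, given by $p_0=\pm1$ and $x=0$. Near each of them $A$ is a local diffeomorphism. They are exchanged by $(p_0,p',x)\mapsto(-p_0,p',-x)$, which preserves both $A$ and the orientation of $\Sph^{k-1}\times\Sph^1$. Hence $\deg A=\pm2$.

Suppose that $\Phi(T,p,x)\neq-\Phi(T,p,0)$ for all $p$ and $x$. Moving along shortest arcs, we see that $A$ is homotopic to $(p,x)\mapsto\Phi(T,p,0)$. This map factors through $\Sph^{k-1}$ and so has degree zero, a contradiction. Therefore one of the loops $\Phi(T,p,\cdot)$ contains two antipodal points. Its length is at least $2\pi$, and we conclude by the Cauchy--Schwarz inequality.
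\end{proof}

\subsection{Proof of Theorem \ref{thm:obs}}
The closed-loop system need not define a flow. We apply Lemma \ref{lem:degree} to approximate solutions and pass to the limit.

Fix $T>0$ and $M>2\pi$, and multiply $F_1$ and $F_2$ by $\min\{1,(M+1-E(u))_+\}$. This preserves the hypotheses and does not change $F$ on $\bH(M)$. We may therefore assume that $F_1$ and $F_2$ are bounded and that $F_2([0,T]\times\HH)$ is relatively compact. It suffices to find a solution of this modified system on $[0,T]$ with $E(0)\leq2\pi$ and $E(T)\geq2\pi$.

\medskip
\noindent{\bf Step 1. Approximate solutions.}
Let $W(t)$ be the flow of \eqref{eq:wm} with $f=0$. Let $n\geq1$ and $s_i=iT/n$. Starting from $u_p$, define $\phi^{n,p}$ successively on the intervals $[s_i,s_{i+1}]$ as the solution of \eqref{eq:wm} with force
\[
F(t,v^{n,p}(t)),\qquad v^{n,p}(t):=W(t-s_i)\phi^{n,p}[s_i]\quad\text{for }s_i\leq t<s_{i+1}.
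\]
This force is measurable by $(\PP2)$--$(\PP3)$, and it is bounded. Hence the energies are bounded independently of $n$ and $p$, and \eqref{eq:stab2} gives
\begin{equation}\label{eq:meas}
\|v^{n,p}(t)-\phi^{n,p}[t]\|\leq C/n .
\end{equation}
By induction on $i$, using $(\PP3)$, dominated convergence and \eqref{eq:stab2}, the map $p\mapsto\phi^{n,p}[\cdot]\in C([0,T];\HH)$ is continuous. Lemma \ref{lem:degree} provides $p_n$ such that $\phi^n:=\phi^{n,p_n}$ satisfies
\begin{equation}\label{eq:bad}
E(\phi^n[0])\leq2\pi,\qquad E(\phi^n[T])\geq2\pi .
\end{equation}
Write $v^n=v^{n,p_n}$. Passing to a subsequence, we assume that $p_n$ converges.

\medskip
\noindent{\bf Step 2. The compact part.}
Let $z^n$ solve
\[
\Box z^n=F_2(t,v^n(t))^{(\phi^n)^\perp},\qquad z^n[0]=0 .
\]
The loops $\phi^n(t,\cdot)$ are bounded in $H^1$, so they lie in a compact subset of $C^0(\Sph^1)$. The right sides therefore take their values in one compact subset of $L^2$. On this set the Fourier truncations $\Pi_L$ in $x$ converge uniformly to the identity. By \eqref{eq:lin},
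\[
\sup_n\|z^n-\Pi_Lz^n\|_{X_T}\to0\qquad\text{as }L\to\infty .
\]
For fixed $L$, the finitely many Fourier coefficients of $\Pi_Lz^n$ are bounded in $W^{2,\infty}(0,T)$. Thus $(\Pi_Lz^n)_n$ is relatively compact in $C^1([0,T]\times\Sph^1)$. It follows that $(z^n)$ is totally bounded in $X_T$, and we may assume that it is a Cauchy sequence.

\medskip
\noindent{\bf Step 3. The Osgood part.}
The functions $D_{n,l}(t):=\|\phi^n-\phi^l\|_{X_t}$ are uniformly bounded by \eqref{eq:env}, so $D_{n,l}\leq C\mu(D_{n,l})$. By $(\PP_\mu)$, \eqref{eq:proj}, \eqref{eq:meas} and the subadditivity of $\mu$,
\[
\left\|F_1(t,v^n)^{(\phi^n)^\perp}-F_1(t,v^l)^{(\phi^l)^\perp}\right\|_{L^2}\leq C\mu(D_{n,l}(t))+C\mu(1/n+1/l).
\]
Together with \eqref{eq:stab1}, \eqref{eq:lin} and Step 2, this gives
\[
D_{n,l}(t)\leq\varepsilon_{n,l}+C\int_0^t\mu(D_{n,l}(s))\,ds=:Y_{n,l}(t),
\]
where $\varepsilon_{n,l}>0$ tends to $0$ as $n,l\to\infty$. Since $Y_{n,l}'\leq C\mu(Y_{n,l})$, we have
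\[
\int_{\varepsilon_{n,l}}^{Y_{n,l}(T)}\frac{dr}{\mu(r)}\leq CT .
\]
By \eqref{eq:osgood}, $Y_{n,l}(T)\to0$.

Hence $\phi^n[\cdot]$ and $v^n$ converge uniformly to some $\phi[\cdot]\in C([0,T];\HH)$. By $(\PP3)$ and dominated convergence, $F(t,v^n(t))\to F(t,\phi[t])$ in $L^2_{t,x}$. So $\phi$ is a closed-loop solution, and \eqref{eq:bad} gives $E(0)\leq2\pi\leq E(T)$.

This proves the first assertion of the theorem. If \eqref{eq:KL} held in $\bH(2\pi)$, we would contradict that assertion by choosing $M>\max\{2\pi,h(2\pi,0)\}$ and $T$ with $h(2\pi,T)<2\pi$. \qed

\section{Global stabilization by continuous feedback for $\Sph^k$-target, $k\geq2$}\label{sec:main}

From now on $\mu$ is a modulus with $\int_0^1dr/\mu(r)<\infty$.

\subsection{The six-phase strategy}
Away from harmonic maps the damping removes a definite amount of energy, and near them the push of Lemma \ref{lem:push} does. The difficulty is that a partial push need not help, so the feedback law has to choose between a full push and none. We divide each period into six phases.
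\begin{itemize}
\item Phase 1 erases $\eta$ in a thin characteristic strip, which contains infinitely many disjoint cells.
\item Phase 2 writes a number $\vartheta\geq0$ in one cell. It is positive if the state is very close to a given harmonic map, and zero unless it is close.
\item Phase 3 plants a small seed in the $n$-th cell if $\vartheta$ is of order $2^{-n}$.
\item Phase 4 amplifies this seed to a size independent of $n$.
\item Phase 5 applies the push if an amplified seed is present.
\item Phase 6 applies the damping.
\end{itemize}
The convergence of $\int_0^1dr/\mu$ is used in Phases 1 and 4. In Phase 4 the Lipschitz constants grow with $n$, but each trajectory activates only finitely many cells. This is what preserves uniqueness.

After a rotation of $\Sph^1$, we may assume that $[0,5\tau]\subset\omega$ for some $\tau\in(0,1]$. By Proposition \ref{prop:known} (i), there is $T_d\geq32\pi$ such that the solutions of the damped equation satisfy
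\begin{equation}\label{eq:half}
E(T_d)\leq E(0)/2\qquad\text{if }E(0)\leq3 .
\end{equation}
Set
\[
t_i=i\tau\quad(0\leq i\leq4),\qquad t_5=t_4+2\pi,\qquad T=t_6=t_5+T_d+2 .
\]
Phase $i$ is the interval $[t_{i-1},t_i]$. For $1\leq i\leq4$, fix $b_i\in C_c^\infty(t_{i-1},t_i)$ with $b_i\geq0$ and $\int b_i=1$. Fix also $b_6\in C_c^\infty(t_5,T)$ with values in $[0,1]$ and equal to $1$ on $[t_5+1,T-1]$. The feedback law is the $T$-periodic extension of
\begin{equation}\label{eq:F}
F(t,u)=b_6(t)\,a\,u_1+\sum_{N\geq1}F^N(t,u),\qquad t\in[0,T].
\end{equation}
The term $F^N$ is defined in Section \ref{sec:def}. It vanishes unless $0<t<t_5$ and $E(u)$ belongs to the interior of the \emph{band}
\[
\mathcal B_N:=[E_N-3,E_N+3].
\]
The bands are pairwise disjoint and contained in $(3,\infty)$.

We shall use the following observation.
\begin{itemize}
\item[$(*)$] Suppose that, on some time interval, the force acting on a solution vanishes whenever $E(t)$ belongs to a given open set $O$. If $E$ takes a value in $O$, then $E$ is constant on that interval.
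\end{itemize}
Indeed, for $c\in O$ the set $\{t:E(t)=c\}$ is both open and closed. In particular, during Phases 1--5 a closed-loop solution either keeps its energy in one band, or has constant energy outside all bands and is not forced.

\begin{prop}\label{prop:wp}
The feedback law $F$ is continuous, is supported in $\omega$, and satisfies $(\PP1)$--$(\PP3)$ and $(\PP_\mu)$. From every initial time and state, the closed-loop system has a unique maximal forward solution, and this solution is global.
\end{prop}

\begin{prop}\label{prop:drop}
For every $M\geq3$ there is $c_M>0$ such that each closed-loop solution on $[0,T]$ with $3\leq E(0)\leq M$ satisfies $E(T)\leq E(0)-c_M$.
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Proposition \ref{prop:wp}, only (ii) remains to be proved. If $E(s)\leq3$, only the damping acts after time $s$. The energy is then nonincreasing, and by \eqref{eq:half} it is at least halved in each full period. Thus
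\begin{equation}\label{eq:low}
E(t)\leq4\cdot2^{-(t-s)/T}E(s),\qquad t\geq s .
\end{equation}
Now let $3<E(s)\leq M$. Within one period the energy can increase by at most $6$, the width of a band. So it is at most $M+6$ at the first multiple of $T$ after $s$. From then on it drops by at least $c_{M+6}$ in each period until it is at most $3$. Hence $E\leq M+12$ at all times, and $E\leq3$ after a time depending only on $M$. Since $E(s)>3$, these facts and \eqref{eq:low} give (ii).
\end{proof}

\subsection{Definition of the feedback law near a critical energy}\label{sec:def}
Fix $N\geq1$. The objects chosen below depend on $N$, but the times $t_i$ do not. Put $R=\sqrt{2(E_N+3)}$ and
\[
\cout(u)=\min\{1,(3-|E(u)-E_N|)_+\},\qquad\cin(u)=\min\{1,(2-2|E(u)-E_N|)_+\}.
\]

\medskip
\noindent{\bf The push.}
Take $g$ and $\alpha$ from Lemma \ref{lem:push}. Translate $g$ in time so that it is supported in $(t_4,t_5)\times\omega$, and extend it by zero. For $(\gamma,e)$ as in that lemma, consider the solution with force $ge$ that equals $\gamma$ up to time $t_4$. Its energy $\bar E$ satisfies
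\begin{equation}\label{eq:ref}
\bar E=E_N\ \text{ on }[t_1,t_4],\qquad|\bar E-E_N|\leq\tfrac14\ \text{ on }[t_4,t_5],\qquad\bar E(t_5)=E_N-4\alpha .
\end{equation}
By \eqref{eq:stab2}, there is $\nu\in(0,1/2]$, independent of $(\gamma,e)$, with the following property.
\begin{itemize}
\item[(S)] Let $t'\in[t_4,t_5]$, and let $\phi$ solve \eqref{eq:wm} on $[t_1,t']$. Assume that $\|f-ge\|_{L^1(t_1,t';L^2)}\leq2\nu$ and that $\|\phi[\bar t]-(\gamma,0)\|\leq2\nu$ for some $\bar t\in[t_1,t_4]$. Then
\[
|E-\bar E|\leq\alpha\ \text{ on }[t_1,t'],\qquad|\phi\cdot e|\leq\frac1{2R+4}\ \text{ on }[t_1,t_4]\times\Sph^1 .
\]
In particular $\cin(\phi[t])=1$ on $[t_1,t']$.
\end{itemize}
Choose $\gamma_1,\dots,\gamma_J\in\mathcal G_N$ such that every element of $\mathcal G_N$ is within $\nu$ of one of them in $H^1$. As $k\geq2$, there is a unit vector $e_j$ orthogonal to the plane of $\gamma_j$. Set
\[
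\ell_j(u)=\left(2\nu-\|u-(\gamma_j,0)\|\right)_+\in[0,1],\qquad\delta=\frac{\nu}{4J}\leq\frac18 .
\]

\medskip
\noindent{\bf The strip and its cells.}
Let $\kappa$ be given by Lemma \ref{lem:damp} for $T$, $M=E_N+3$ and $\nu$. Put
\[
\sigma=\min\{\alpha,\kappa/2\},\qquad K=\int_0^R\frac{ds}{\mu(s)},\qquad B=K\mu(R)\|b_1\|_{L^2}.
\]
Choose a nonempty open interval $I\subset(0,\tau)$ so short that
\begin{equation}\label{eq:thin}
B(R+B)|I|^{1/2}\leq\sigma,\qquad 2\pi\|g\|_{L^\infty}|I|^{1/2}\leq\nu .
\end{equation}
Choose pairwise disjoint nonempty open intervals $I_{j,n}\subset I$, for $1\leq j\leq J$ and $n\geq0$. We call $\{(t,x):x\in I+t\}$ the \emph{strip}, and $\{(t,x):x\in I_{j,n}+t\}$ the \emph{cell} $(j,n)$.

For $(t,u)\in[0,T]\times\HH$, write $\eta=u_1-u_0'$ and define
\[
r=\|\eta\|_{L^2(I+t)},\qquad r_{j,n}=\|\eta\|_{L^2(I_{j,n}+t)},\qquad r_j=\Big(\sum_{n\geq0}r_{j,n}^2\Big)^{1/2}.
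\]
By \eqref{eq:strip}, each of these is constant along a solution as long as the force vanishes on the corresponding set. Let
\[
\psi_{j,n}=|I_{j,n}|^{-1/2}\,\one_{I_{j,n}+t}\,e_j .
\]
For each $t$, these functions are orthonormal in $L^2$.

\medskip
\noindent{\bf Seeds and amplifiers.}
For $n\geq1$, let $\zeta_n(\vartheta)$ be the distance from $\vartheta$ to $\R\setminus(2^{-n-1},2^{-n+1})$. These functions are $1$-Lipschitz, are bounded by $1/2$, and vanish at $0$. At any $\vartheta$, at most one $\zeta_n$ with $n$ even and at most one with $n$ odd are nonzero. The intervals $[\frac342^{-n},\frac322^{-n}]$ cover $(0,\frac34]$, so
\begin{equation}\label{eq:zeta}
\text{for every }\vartheta\in(0,\delta]\text{ there is }n\geq1\text{ with }\zeta_n(\vartheta)\geq2^{-n-2}.
\end{equation}
Divide the pairs $(j,n)$ with $n\geq1$ into $2J$ \emph{classes}, according to $j$ and the parity of $n$. For such pairs, put
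\[
d_{j,n}=\Big(r_{j,n}-\sup\{r_{j,l}:\ l\geq1,\ l\neq n,\ l\equiv n \bmod 2\}\Big)_+ .
\]
In each class at most one $d_{j,n}$ is positive. With the notation \eqref{eq:trunc}, let
\[
m=\min\{\mu,\delta\},\qquad\epsilon_n=2^{-n-3}\delta,\qquad m_n=m^{\epsilon_n}.
\]
Since $1/m$ is integrable near $0$, we may define $\rho>0$, and then $\beta_j$, by
\[
\int_0^\rho\frac{ds}{m(s)}=1,\qquad\beta_j=\min\{1,r_j/\rho\}.
\]

\medskip
\noindent{\bf The feedback law.}
With the convention that a term with zero denominator is zero, we set
\begin{equation}\label{eq:FN}
F^N(t,u)=\begin{cases}
\displaystyle b_1\,\cout\,K\mu(r)\,\frac{\one_{I+t}\,\eta}{r}&\text{in Phase 1},\\[10pt]
\displaystyle-b_2\,\cin\,\delta\sum_j\ell_j\,\psi_{j,0}&\text{in Phase 2},\\[10pt]
\displaystyle-b_3\,\cin\,\delta\sum_j\sum_{n\geq1}\zeta_n(r_{j,0})\,\psi_{j,n}&\text{in Phase 3},\\[10pt]
\displaystyle-b_4\,\cin\sum_j\sum_{n\geq1}m_n(d_{j,n})\,\frac{\one_{I_{j,n}+t}\,\eta}{r_{j,n}}&\text{in Phase 4},\\[10pt]
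\displaystyle\cin\,(1-\one_{I+t})\,g\sum_j\beta_j\prod_{i<j}(1-\beta_i)\,e_j&\text{in Phase 5},\\[10pt]
0&\text{in Phase 6}.
\end{cases}
\end{equation}
At each $(t,u)$, each double sum has at most $2J$ nonzero terms. Hence, along any trajectory,
\begin{equation}\label{eq:small}
\int_{t_1}^{t_4}\|F^N(t,\phi[t])\|_{L^2}\,dt\leq J\delta+J\delta+2J\delta=\nu .
\end{equation}

\subsection{Proof of Proposition \ref{prop:wp}: regularity and uniqueness}\

\medskip
\noindent{\bf Step 1. Regularity.}
Each $F^N$ is bounded, and only finitely many of them are nonzero on a given $\bH(M)$. This gives $(\PP1)$. In Phases 1--4 the support lies in $[0,5\tau]$, and in Phases 5 and 6 it lies in the supports of $g(t,\cdot)$ and $a$. So it is contained in $\omega$.

The functions $\cin,\cout,\ell_j,\beta_j,r_{j,0}$ are bounded and Lipschitz on each $\bH(M)$, uniformly in $t$. In Phases 3 and 4, at most $4J$ terms contribute to a difference $F^N(t,u)-F^N(t,v)$. Therefore $F$ satisfies $(\PP4)$ in Phases 2, 3, 5 and 6.

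In Phases 1 and 4 we apply Lemma \ref{lem:radial} in $Y=L^2$, where $P$ is multiplication by an indicator function and $d$ is $r$ or $d_{j,n}$. Since $m_n\leq\mu$, the resulting bounds do not depend on $n$. This proves $(\PP_\mu)$.

In the variable $y=x-t$, the expressions in \eqref{eq:FN} are continuous functions of $t$, of $u$, and of $\eta(\cdot+t)\in L^2$. Translations act strongly continuously on $L^2$, and $F$ vanishes for $t$ near each $t_i$. So $F$ is continuous on $\R\times\HH$, which gives $(\PP2)$ and $(\PP3)$.

It remains to prove existence and uniqueness from any time in a given phase up to the end of that phase. In Phases 2, 3, 5 and 6 this follows from Proposition \ref{prop:cited} (ii), since the energy stays bounded. In Phases 1 and 4, by $(*)$, it suffices to treat the bounded feedback law $F^N$ for one $N$.

\medskip
\noindent{\bf Step 2. Phase 1.}
By \eqref{eq:strip}, $r$ is nonincreasing along every solution, and
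\begin{equation}\label{eq:r}
r'=-b_1\cout K\mu(r)\qquad\text{as long as }r>0 .
\end{equation}
If $r=0$ at some time, then $r$ and the force vanish from then on. Conversely, the unforced solution keeps $r=0$. So there is exactly one continuation from such a state.

Suppose that $r>0$ initially. Replacing $\mu(r)$ by $\mu^\epsilon(r)$ gives a bounded feedback law that satisfies $(\PP1)$--$(\PP4)$, by Lemma \ref{lem:radial}, and agrees with $F^N$ where $r\geq\epsilon$. Letting $\epsilon\to0$, we obtain a unique solution, either up to $t_1$ or up to a time $t_*\leq t_1$ at which $r$ tends to $0$. In the second case the force is bounded, so by Proposition \ref{prop:cited} (i) the solution extends continuously to $t_*$. From there the previous paragraph applies.

\medskip
\noindent{\bf Step 3. Phase 4.}
We claim that, along every solution,
\begin{equation}\label{eq:active}
\text{the set }\mathcal A(t):=\{(j,n):\ d_{j,n}>0\}\text{ is constant during Phase 4}.
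\end{equation}
Indeed, on a time interval where $d_{j,n}>0$, the force vanishes on the other cells of the class of $(j,n)$. The supremum in the definition of $d_{j,n}$ is therefore constant, and \eqref{eq:strip} gives
\begin{equation}\label{eq:d}
d_{j,n}'=r_{j,n}'=b_4\,\cin\,m_n(d_{j,n}).
\end{equation}
As $m_n$ is Lipschitz, $0\leq d_{j,n}'\leq L_nd_{j,n}$ for some constant $L_n$. Thus $d_{j,n}$ cannot tend to zero at either end of such an interval. Being continuous in time, it is either always positive or always zero. This proves \eqref{eq:active}.

Let $\mathcal A$ be the finite set determined by the initial time and state. Let $F^N_{\mathcal A}$ be the feedback law obtained by restricting the sum in Phase 4 to $\mathcal A$. It is bounded and, by Lemma \ref{lem:radial}, satisfies $(\PP1)$--$(\PP4)$. By \eqref{eq:active}, every solution for $F^N$ is a solution for $F^N_{\mathcal A}$. This proves uniqueness.

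Conversely, along the solution for $F^N_{\mathcal A}$, the quantity $r_{j,n}$ is nondecreasing if $(j,n)\in\mathcal A$ and constant otherwise. Each class contains at most one element of $\mathcal A$, so $\mathcal A(t)=\mathcal A$ throughout. Hence this is a solution for $F^N$, which proves existence. \qed

\subsection{Proof of Proposition \ref{prop:drop}: crossing the critical energies}
We first show that erasing costs very little energy, even if much of the energy is concentrated in the strip.

\begin{lem}[Erasing]\label{lem:erase}
Let $\phi$ be a closed-loop solution with $E(0)\in\mathcal B_N$. Then
\begin{equation}\label{eq:cost}
E(t)\leq E(s)+\sigma,\qquad 0\leq s\leq t\leq t_1 .
\end{equation}
If moreover $|E-E_N|\leq2$ on $[0,t_1]$, then $r(t_1)=0$.
\end{lem}

\begin{proof}
We have $r\leq R$ and $\tau\leq1$. So in Phase 1 both $\|f\|_{L^2_{t,x}}$ and $\|f\|_{L^1_tL^2_x}$ are at most $B$. By \eqref{eq:env}, and \eqref{eq:bil} with $U=\phi^+$ and $V=\one_I$,
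\[
\|\one_{I+t}\,\xi\|_{L^2((0,t_1)\times\Sph^1)}\leq(R+B)|I|^{1/2}.
\]
The force is supported in the strip and satisfies $f\cdot\eta\geq0$. Hence \eqref{eq:energy} and \eqref{eq:thin} give
\[
E(t)-E(s)\leq\int_0^{t_1}\!\!\int_{\Sph^1}|f||\xi|\leq B(R+B)|I|^{1/2}\leq\sigma .
\]
Under the additional hypothesis, $\cout=1$ in Phase 1. If $r(t_1)$ were positive, \eqref{eq:r} would give
\[
K=\int_{r(t_1)}^{r(0)}\frac{ds}{\mu(s)}<\int_0^R\frac{ds}{\mu(s)}=K,
\]
which is absurd.
\end{proof}

\begin{lem}[Writing]\label{lem:write}
Let $\phi$ solve \eqref{eq:wm} on $[s,s']$, where $s'-s\leq1$. Assume that $E(s)\in\mathcal B_N$, that $\|f\|_{L^1_tL^2_x}\leq1$, and that $|\phi\cdot e_j|\leq1/(2R+4)$. Assume also that $r_{j,n}(s)=0$ and that $f=-c(t)\psi_{j,n}$ on the cell $(j,n)$, with $c\geq0$. Then
\[
\frac12\int_s^{s'}c(t)\,dt\leq r_{j,n}(s')\leq\int_s^{s'}c(t)\,dt .
\]
\end{lem}

\begin{proof}
Put $\lambda=1/(2R+4)$ and $\Sigma=|I_{j,n}|^{-1/2}\int_s^{s'}c$. Along almost every characteristic $x=y+t$ with $y\in I_{j,n}$, the vector $\eta$ vanishes at time $s$ and, by \eqref{eq:null}, satisfies
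\[
\frac{d\eta}{dt}=-(\xi\cdot\eta)\phi+|I_{j,n}|^{-1/2}c(t)\big(e_j-(e_j\cdot\phi)\phi\big).
\]
By \eqref{eq:mod} we have $|\eta|\leq\Sigma$ there, which gives the upper bound. By \eqref{eq:env} and the Cauchy--Schwarz inequality, $\int_s^{s'}|\xi(t,y+t)|\,dt\leq R+1$ for almost every $y$. Taking the scalar product of the equation with $e_j$ and integrating, we obtain
\[
\eta(s',y+s')\cdot e_j\geq\Sigma\left(1-\lambda^2-\lambda(R+1)\right)\geq\Sigma/2 .
\]
This gives the lower bound.
\end{proof}

The next lemma is the heart of the construction. Once the strip is empty, a partial push never occurs.

\begin{lem}[All or nothing]\label{lem:switch}
Let $\phi$ be a closed-loop solution with $E(t_1)\in\mathcal B_N$ and $r(t_1)=0$. Then either $f$ vanishes identically on $[t_1,t_5]$, or
\[
E(t_5)\leq E(t_1)-2\alpha .
\]
\end{lem}

\begin{proof}
Let
\[
S=\Big\{j:\ \int_{t_1}^{t_2}b_2(t)\,\cin(\phi[t])\,\ell_j(\phi[t])\,dt>0\Big\}.
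\]

\medskip
\noindent{\bf Step 1. If $j\notin S$, then $\beta_j(t_4)=0$.}
In Phase 2 the force vanishes on all the cells $(j,n)$, so $r_j(t_2)=0$. In Phase 3 the cell $(j,0)$ is not forced, so $r_{j,0}$ remains zero. Since $\zeta_n(0)=0$, no cell $(j,n)$ is forced, and $r_j(t_3)=0$. By \eqref{eq:active}, all the $d_{j,n}$ vanish throughout Phase 4. Hence these cells are again not forced, and $r_j(t_4)=0$.

\medskip
\noindent{\bf Step 2. If $j\in S$, then $\beta_j(t_4)=1$.}
At some time in Phase 2 the state is within $2\nu$ of $(\gamma_j,0)$. By \eqref{eq:small}, property (S) applies with $(\gamma_j,e_j)$ and $t'=t_4$. So $\cin=1$ on $[t_1,t_4]$, and Lemma \ref{lem:write} is available for the cells $(j,n)$ in Phases 2 and 3.

In Phase 2 the lemma gives
\[
\vartheta:=r_{j,0}(t_2)\in(0,\delta],
\]
while $r_{j,n}(t_2)=0$ for $n\geq1$. During Phase 3 we have $r_{j,0}\equiv\vartheta$. Choose $n$ as in \eqref{eq:zeta}. Lemma \ref{lem:write} gives
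\[
r_{j,n}(t_3)\geq\tfrac12\,\delta\,\zeta_n(\vartheta)\geq\epsilon_n .
\]
The other cells in the class of $(j,n)$ have not been forced since time $t_1$. Hence $d_{j,n}(t_3)\geq\epsilon_n$.

In Phase 4, $d_{j,n}$ is nondecreasing and $m_n=m$ on $[\epsilon_n,\infty)$. So \eqref{eq:d} becomes $d_{j,n}'=b_4\,m(d_{j,n})$, and
\[
\int_{d_{j,n}(t_3)}^{d_{j,n}(t_4)}\frac{ds}{m(s)}=1=\int_0^\rho\frac{ds}{m(s)} .
\]
Therefore $r_j(t_4)\geq d_{j,n}(t_4)\geq\rho$, however small $\vartheta$ is.

\medskip
\noindent{\bf Step 3. The push.}
In Phase 5 the force vanishes on the strip, so the $\beta_j$ are constant. If $S$ is empty, Step 1 shows that $f=0$ on $[t_1,t_5]$.

Otherwise let $j=\min S$. Let $\tilde\phi$ be equal to $\phi$ on $[t_1,t_4]$, and let it solve \eqref{eq:wm} on $[t_4,t_5]$ with the open-loop force $(1-\one_{I+t})ge_j$. By \eqref{eq:small} and \eqref{eq:thin}, property (S) applies to $\tilde\phi$ with $(\gamma_j,e_j)$ and $t'=t_5$. Thus $\cin=1$ along $\tilde\phi$. In Phase 5 the $\beta_i$ are also constant along $\tilde\phi$, equal to $1$ for $i\in S$ and to $0$ otherwise. So $\tilde\phi$ is a closed-loop solution, and $\tilde\phi=\phi$ by uniqueness. Finally, (S) and \eqref{eq:ref} give $E(t_1)\geq E_N-\alpha$ and $E(t_5)\leq E_N-3\alpha$.
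\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:drop}]
Suppose first that $E(0)\in[3,M]$ lies in no band. Then $f=b_6a\phi_t$ on $[0,T]$, and $E(0)$ differs by at least $3$ from the energy of every harmonic map. Lemma \ref{lem:damp}, used with $\nu=1$, bounds $E(0)-E(T)$ from below by a positive constant depending only on $M$.

Only finitely many bands meet $[3,M]$. So it remains to fix $N$ and prove that
\begin{equation}\label{eq:goal}
E(0)\in\mathcal B_N\quad\Longrightarrow\quad E(T)\leq E(0)-\sigma .
\end{equation}
Recall that $\sigma\leq\alpha\leq1/16$ and that $E(T)\leq E(t_5)$.

\medskip
\noindent$\bullet$ {\bf Case 1: $f$ vanishes identically on $[t_1,t_5]$.}
Then $f=b_6a\phi_t$ on $[t_1,T]$. Suppose that $E(t_1)-E(T)<\kappa$, and let $\gamma$ be given by Lemma \ref{lem:damp}. Its energy is within $3+\nu<2\pi$ of $E_N$, so $\gamma\in\mathcal G_N$. Choose $\gamma_j$ within $\nu$ of $\gamma$. Throughout Phase 2 we then have $\cin=1$ and $\ell_j>0$. Hence $f$ does not vanish identically in Phase 2, a contradiction. Using \eqref{eq:cost}, we conclude that
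\[
E(T)\leq E(t_1)-\kappa\leq E(0)+\sigma-\kappa\leq E(0)-\sigma .
\]

\medskip
\noindent$\bullet$ {\bf Case 2: $f$ does not vanish identically on $[t_1,t_5]$.}
In Phases 2--5 the force contains the factor $\cin$. By $(*)$, it follows that $|E-E_N|\leq1$ on all of $[t_1,t_5]$.

If $E(0)\geq E_N+3/2$, then $E(T)\leq E_N+1\leq E(0)-1/2$, and \eqref{eq:goal} holds. Otherwise \eqref{eq:cost} gives, for $t\in[0,t_1]$,
\[
E_N-2\leq E(t_1)-\sigma\leq E(t)\leq E(0)+\sigma\leq E_N+2 .
\]
So $r(t_1)=0$ by Lemma \ref{lem:erase}. Lemma \ref{lem:switch} now yields
\[
E(T)\leq E(t_1)-2\alpha\leq E(0)+\sigma-2\alpha\leq E(0)-\sigma .
\]
This proves \eqref{eq:goal}, and completes the proof of Theorem \ref{thm:main}.
\end{proof}

\subsection{A remark on continuous dependence and robustness}\label{sec:robust}
Let $F$ be any feedback law with the properties in Theorem \ref{thm:main}. Choose $T'$ so large that $E(T')<2\pi$ whenever $E(0)\leq2\pi$. By Lemma \ref{lem:degree}, the solution issued from $u_p$ cannot depend continuously on $p$, even in $C^0([0,T']\times\Sph^1)$. Thus the role of $(\PP4)$ in Proposition \ref{prop:known} (ii) is to provide continuous dependence, and global existence and uniqueness cannot replace it.

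Moreover, Step 1 of the proof of Theorem \ref{thm:obs} uses only $(\PP1)$--$(\PP3)$. By \eqref{eq:meas} and \eqref{eq:bad}, for every such feedback law, uniform decay in $\bH(2\pi)$ is destroyed by arbitrarily small errors in the measurement of the state. In this form the topological obstruction does hold for all the feedback laws considered in (Q).

Finally, our construction uses time in an essential way, both to order the phases and to follow the strip. We do not know whether a continuous \emph{stationary} feedback law can make the system uniformly asymptotically stable in $\bH(2\pi)$.

\begin{thebibliography}{99}

\bibitem{Coron90} J.-M. Coron, \emph{A necessary condition for feedback stabilization}, Systems Control Lett. 14 (1990), 227--232.

\bibitem{CKX} J.-M. Coron, J. Krieger and S. Xiang, \emph{Global controllability and stabilization of the wave maps equation from a circle to a sphere}, arXiv:2307.08329.

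\bibitem{CKX2} J.-M. Coron, J. Krieger and S. Xiang, \emph{Wave maps from circle to Riemannian manifold: global controllability is equivalent to homotopy}, arXiv:2509.12779.

\bibitem{CX} J.-M. Coron and S. Xiang, \emph{Global controllability to harmonic maps of the heat flow from a circle to a sphere}, arXiv:2402.08990.

\bibitem{DBP} F. S. De Blasi and G. Pianigiani, \emph{Uniqueness for differential equations implies continuous dependence only in finite dimension}, Bull. London Math. Soc. 18 (1986).

\bibitem{GS} B. M. Garay and J. J. Sch\"affer, \emph{More on uniqueness without continuous dependence in infinite dimension}, J. Differential Equations 64 (1986).

\bibitem{Godunov} A. N. Godunov, \emph{Peano's theorem in Banach spaces}, Funct. Anal. Appl. 9 (1975).

\bibitem{KT} M. Keel and T. Tao, \emph{Local and global well-posedness of wave maps on $\R^{1+1}$ for rough data}, Internat. Math. Res. Notices (1998), no. 21, 1117--1156.

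\bibitem{KX} J. Krieger and S. Xiang, \emph{Semi-global controllability of a geometric wave equation}, arXiv:2205.00915.

\bibitem{Kurzweil} J. Kurzweil, \emph{On the inversion of Lyapunov's second theorem on stability of motion}, Amer. Math. Soc. Transl. Ser. 2, 24 (1963), 19--77.

\bibitem{Mitschele} M. Mitschele, \emph{A Kneser theorem for ordinary differential equations in Banach spaces}, Ann. Math. Sil. 24 (2010), 71--85.

\bibitem{Osgood} W. F. Osgood, \emph{Beweis der Existenz einer L\"osung der Differentialgleichung $dy/dx=f(x,y)$ ohne Hinzunahme der Cauchy--Lipschitz'schen Bedingung}, Monatsh. Math. Phys. 9 (1898), 331--345.

\bibitem{Pohlmeyer} K. Pohlmeyer, \emph{Integrable Hamiltonian systems and interactions through quadratic constraints}, Comm. Math. Phys. 46 (1976), 207--221.

\end{thebibliography}

\end{document}
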